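\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\dist}{dist}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\1}{\mathbf 1}
\newcommand{\F}{\mathcal F}
\newcommand{\G}{\mathcal G}
\newcommand{\step}[1]{\medskip\noindent{\sf #1}\\}

\title{The Optimal Rate in the Bivariate FCLT for the Sample Quantile and Measures of Dispersion for GARCH processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
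We determine the rate of convergence in the functional central limit theorem for the sample quantile and the $r$-th absolute centred sample moment. Such theorems are proved through the Bahadur representation, whose remainder leaves a uniform distance of order $n^{-1/4}$ to the Brownian limit. We show that this is not the true rate. The rescaled path of a sample quantile can be coupled with a Brownian motion at distance $n^{-3/8}$, up to a power of $\log n$, and no coupling achieves $o(n^{-3/8}\sqrt{\log n})$. This appears to be new even for the median of independent observations.

\noindent
Jointly with the $r$-th moment, the optimal rate is $n^{-1/2+\max(1/8,\,r/\kappa)+o(1)}$, where $\kappa>2r$ is the tail index. The results hold for a class of stationary processes that contains asymmetric power GARCH models of any order with, for instance, Gaussian or Student innovations.

\bigskip\noindent
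\emph{AMS classification}: 60F17; 60G10; 62G30; 62M10
\end{abstract}

\section{Introduction and Notation}

Functional central limit theorems (FCLT) for powers of GARCH type processes are well established, see e.g.\ \cite{BHH,Ho}. Br\"autigam and Kratz \cite{BK19} proved a bivariate FCLT for the sample quantile and the $r$-th absolute centred sample moment of an augmented GARCH process, and extended it in \cite{BK21} to functionals of mixing processes. Their motivation was the dependence between estimates of Value-at-Risk and of volatility \cite{BDK}. These theorems give no rate. We ask how close the path of the two estimators, followed as the sample grows, is to a Brownian motion.

Let $q_k$ be the sample quantile of the first $k$ observations and $q$ the true quantile. The Bahadur representation \cite{Ba} writes $k(q_k-q)$ as a partial sum plus a remainder. Partial sums can be approximated by Brownian motion very accurately \cite{KMT,BLW,KW}. The remainder, however, has exact order $k^{1/4}$ up to logarithms, by a theorem of Kiefer \cite{Ki}; see \cite{Wu,Ku,We} for dependent data. This gives an error of about $n^{1/4}$ over $k\le n$, as in the approximation of the quantile process by Cs\"org\H{o} and R\'ev\'esz \cite{CR}. Deheuvels \cite{De97} proved that the exponent $1/4$ cannot be lowered in the almost sure approximation of all quantile levels at once. At one level and one sample size, on the other hand, the remainder costs nothing: the Berry--Esseen rate is $n^{-1/2}$ \cite{LS}. The FCLT concerns the case in between, one level and all sample sizes. There we know of no exponent better than $1/4$, and of no polynomial lower bound, even for independent and identically distributed (iid) uniform observations.

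We prove that the optimal exponent is $1/8$. In the normalisation of the FCLT, the rate is thus $n^{-3/8}$. The reason is that the Bahadur remainder, although of size $n^{1/4}$, moves the Brownian path in a way that nearly preserves Wiener measure. All of it except a part of size $n^{1/8}$ can be absorbed by choosing another Brownian motion. The last part cannot be absorbed, because a sample quantile only visits observed values and these are unevenly spaced. For the pair formed with the measure of dispersion, the optimal exponent is $\max(1/8,r/\kappa)$.

The results are stated in Section~\ref{sec:main}. In Section~\ref{sec:ex} we verify their conditions for iid sequences and for the asymmetric power GARCH family. Section~\ref{sec:proofs} contains the proofs.

\medskip\noindent{\bf\large Notation}\medskip

Let $(X_t)$ be strictly stationary, with distribution function $F$. Fix $p\in(0,1)$ and an integer $r\ge1$. We write $q=\inf\{x:F(x)\ge p\}$ and, when they exist, $f=F'(q)$, $\mu=\E X_0$ and $m_r=\E|X_0-\mu|^r$. The tail index is $\kappa=\sup\{s\ge0:\E|X_0|^s<\infty\}\le\infty$. The sample $X_1,\dots,X_k$ has empirical distribution function $F_k$ and mean $\bar X_k$, and $q_k$ is its $\lceil kp\rceil$-th smallest value. We set
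\[
\hat m_k=\frac1k\sum_{t=1}^k|X_t-\bar X_k|^r,\qquad T_k=\begin{pmatrix}q_k-q\\ \hat m_k-m_r\end{pmatrix}.
\]
By $W_\Gamma$ we denote a Brownian motion with covariance matrix $\Gamma$. A \emph{coupling} is a probability space, which may depend on $n$, carrying $W_\Gamma$ and a copy of $(X_1,\dots,X_n)$. The first coordinate of a vector $z$ is $z^{(1)}$. Constants $C<\infty$ and $\rho\in(0,1)$ may change from line to line and do not depend on $n$.

For random variables $Y$ and $a\ge0$, depending on $n$ and possibly on further parameters, we write $Y\prec a$ or $Y=O_\prec(a)$ if for every $D>0$ there is $C$ such that
\[
\PP\big(|Y|>a\log^Cn\big)\le n^{-D}\quad\text{for all $n\ge C$ and all values of the parameters.}
\]
Polynomially many such bounds hold simultaneously. We use two further rules, for deterministic $a\ge1$.
\begin{itemize}
\item[-] A martingale started at $0$ with predictable bracket $\prec a^2$ is itself $\prec a$, provided that it is continuous, or has conditionally Gaussian increments, or has increments bounded by a constant. This follows from the exponential martingale inequalities, in the last case from \cite{Fr}.
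\item[-] If $Y(\theta)\prec a$ and $\|Y(\theta)\|_2\le n^C$ for $\theta\in[0,1]$, then $\int_0^1|Y(\theta)|\,d\theta\prec a$. To see this, apply the Cauchy--Schwarz and Markov inequalities to the part of $|Y(\theta)|$ that exceeds $a\log^Cn$.
\end{itemize}

\section{The Rate in the Bivariate FCLT}\label{sec:main}

We assume that $X_t=H(\epsilon_t,\epsilon_{t-1},\dots)$ with iid innovations $\epsilon_t$, and put $\F_t=\sigma(\epsilon_s,s\le t)$. Let $X_t^{(m)}$ be obtained from $X_t$ on replacing $(\epsilon_s)_{s<t-m}$ by an independent copy, a separate copy being used for each $t$. Three of our conditions concern the dependence, the marginal law and the moments:
\begin{align*}
&(G)&&\E\big[|X_0-X_0^{(m)}|\wedge1\big]\le C\rho^m;\\
&(C)&&F\text{ is of class $C^3$ near a compact interval $J$ with $q$ in its interior, and } f>0;\\
&(M)&&\kappa>2r\text{ and, if $r=1$, }\PP(|X_0-\mu|\le u)\le Cu\text{ for all }u>0.
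\end{align*}
The fourth says that the likelihood is smooth in the observations that lie near $q$. Let $\mathcal B_n$ be the random set of those $y\in\R^n$ for which $y_t\in J$ if $X_t\in J$, and $y_t=X_t$ otherwise.
\begin{itemize}
\item[$(S)$] Given $\F_0$, the vector $(X_1,\dots,X_n)$ has a density $\pi_n$. Almost surely its restriction to $\mathcal B_n$ is positive and of class $C^2$, and
\[
\Theta_n:=\sup_{y\in\mathcal B_n}\ \max_{t:\,X_t\in J}\big(|\partial_t\log\pi_n(y)|+|\partial_t^2\log\pi_n(y)|\big)\prec1 .
\]
\end{itemize}
The linear part of $kT_k$ is
\[
S_k=\begin{pmatrix}V_k\\ M_k\end{pmatrix}=\sum_{t=1}^ku_t,\qquad
u_t=\begin{pmatrix}(p-\1_{(X_t\le q)})/f\\ g(X_t)\end{pmatrix},\qquad g(x)=|x-\mu|^r-m_r-\chi\,(x-\mu),
\]
where $\chi=\E g_1(X_0)$ and $g_1(x)=r|x-\mu|^{r-1}\sgn(x-\mu)$. The matrix $\Gamma=\sum_{t\in\mathbb Z}\Cov(u_0,u_t)$ is the covariance matrix $\Gamma^{(r)}$ of \cite{BK19}. The error of a coupling is measured by
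\[
\Delta_n=\max_{k\le n}|kT_k-W_\Gamma(k)|,\qquad \Delta_n^{q}=\max_{k\le n}|k(q_k-q)-W^{(1)}_\Gamma(k)| .
\]
Up to discretisation, $\Delta_n/\sqrt n$ is the uniform distance between the process $\sqrt n\,t\,T_{[nt]}$ of the FCLT and its limit.

\begin{theorem}[optimal rate]\label{thm:main}
Assume $(G)$, $(C)$, $(S)$, $(M)$ and $\Gamma_{22}>0$.
\begin{itemize}
\item[(i)] There is $C$ such that, for every $\tau\in(2,\kappa/r)$, there are couplings with
\[
\Delta_n=O_P\big(n^{1/8}\log^Cn\big)+o_P\big(n^{1/\tau}\big).
\]
\item[(ii)] If $b_n=o(n^{1/8}\sqrt{\log n})$, then $\PP(\Delta_n^q\le b_n)\to0$ for every sequence of couplings.
\item[(iii)] If $a<r/\kappa$, then no sequence of couplings has $\Delta_n=O_P(n^a)$.
\end{itemize}
Hence the infimum of the exponents $a$ for which $\Delta_n=O_P(n^a)$ can be achieved is $\max(1/8,\,r/\kappa)$.
\end{theorem}

Part (i) comes from a more general fact: any Brownian approximation of the linear part can be turned into one of the quantile itself, at the price $n^{1/8}$. Put $S_k^*=(k(q_k-q),M_k)^T$.

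\begin{theorem}[transfer]\label{thm:transfer}
Under the conditions of Theorem~\ref{thm:main}, let $\iota\in(0,1)$ and $D>0$. There is $C$ such that the following holds for all $n\ge C$ and $x,\eta\ge0$. If some coupling satisfies $\PP(\max_{k\le n}|S_k-W_\Gamma(k)|>x)\le\eta$, then some coupling satisfies
\[
\PP\Big(\max_{n^\iota\le k\le n}|S_k^*-W_\Gamma(k)|>2x+n^{1/8}\log^Cn\Big)\le\eta+n^{-D}.
\]
The same statement for the first coordinates alone holds under $(G)$, $(C)$ and $(S)$.
\end{theorem}

\begin{remark}
The two couplings have to be different. In the iid case $n(q_n-q)-V_n$ has exact order $n^{1/4}$ in probability \cite{Ki}, so no Brownian motion is within $o_P(n^{1/4})$ of both $S$ and $S^*$. Our couplings are constructed for each $n$, and we do not claim an almost sure version. The exact power of the logarithm is also left open.
\end{remark}

For the quantile alone, the exponent is $1/8$ whatever the tail index.

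\begin{corollary}\label{cor:q}
Assume $(G)$, $(C)$, $(S)$ and $\kappa>0$. Then there are couplings with $\Delta_n^q=O_P(n^{1/8}\log^Cn)$, and Theorem~\ref{thm:main}(ii) holds.
\end{corollary}

In the iid case we can also give the rate in the Prokhorov metric.

\begin{corollary}\label{cor:iid}
Let the $X_t$ be iid with $\kappa>3$ and with a density that is positive and of class $C^2$ near $q$. Let $\varrho_n$ be the Prokhorov distance in $C[0,1]$ between the law of the polygon through the origin and the points $(k/n,\,k(q_k-q)/\sqrt n)$, $k\le n$, and the law of a Brownian motion with variance $p(1-p)/f^2$. Then, for some $c>0$ and all large $n$,
\[
c\,n^{-3/8}\sqrt{\log n}\ \le\ \varrho_n\ \le\ n^{-3/8}\log^Cn .
\]
\end{corollary}

\paragraph{Idea of the proof -}
We first show that, up to $O_\prec(n^{1/8})$ and the error of the given coupling,
\begin{equation}\label{eq:idea}
k(q_k-q)\approx B_k-f^{-1/2}\,\Xi_k(B_k/k).
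\end{equation}
Here $B$ is a Gaussian random walk and $\Xi$ is an independent Gaussian field, which describes the observations near $q$. For iid data, expansions of this kind are due to Deheuvels \cite{De00}, in terms of iterated Kiefer processes. The right side of \eqref{eq:idea} is not Gaussian, and its second term has size $n^{1/4}$.

The main step is to construct a diffusion on the space of paths that starts at $B$, is driven by the coefficients of $\Xi$, and leaves the law of $B$ invariant. At time one it is again a Gaussian random walk, and it lies within $O_\prec(n^{1/8})$ of the right side of \eqref{eq:idea}. Diffusions that preserve Wiener measure are familiar from Stein's method \cite{Bar}. Here we choose the vector fields so as to reproduce the Bahadur remainder, averaging each spatial scale of $\Xi$ over its own time scale.

For the lower bound we compare occupation measures. On cells of length $n^{-3/4}$, that of the sample quantile is less regular than Brownian local time allows.

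\section{Examples}\label{sec:ex}

Let first the $X_t$ be iid, with a density that is positive and of class $C^2$ near $q$. Then $(G)$, $(C)$ and $(S)$ hold, with $\Theta_n$ bounded. Under $(M)$ we also have $\Gamma_{22}=\Var g(X_0)>0$, because $g$ is not constant on any interval (note that $|\chi|<1$ if $r=1$).

Next, consider the asymmetric power GARCH model of \cite{DGE}, with the two orders made equal to $\nu$ by adding zero coefficients:
\begin{equation}\label{eq:ap}
X_t=\sigma_t\epsilon_t,\qquad \sigma_t^{2\delta}=\omega+\sum_{j=1}^\nu c_j(\epsilon_{t-j})\,\sigma_{t-j}^{2\delta},\qquad c_j(x)=\alpha_j(|x|-\gamma_jx)^{2\delta}+\beta_j .
\end{equation}
Here $\omega,\delta>0$, $\alpha_j,\beta_j\ge0$, $|\gamma_j|\le1$, and $\epsilon_0$ has mean $0$ and variance $1$. The family includes the ARCH, GARCH, AGARCH, GJR-GARCH, TGARCH, TSGARCH and PGARCH models. We have not verified $(S)$ for the remaining models listed in \cite{BK19}. We impose two conditions.
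\begin{itemize}
\item[$(P)$] $\sum_j\E[c_j(\epsilon_0)^s]<1$ for some $s\in(0,1]$.
\item[$(I)$] $\epsilon_0$ has a bounded density $f_\epsilon$, which is positive and of class $C^2$ on $\R\setminus\{0\}$, and
\[
|x(\log f_\epsilon)'(x)|+|x^2(\log f_\epsilon)''(x)|\le C(1+|x|^a).
\]
Here either $a=0$, or $a>0$ and $\E\exp(|\epsilon_0|^c)<\infty$ for some $c>0$.
\end{itemize}
Condition $(P)$ is weaker than the parameter restriction of \cite{BK19}, and for $\nu=1$ it amounts to $\E\log c_1(\epsilon_0)<0$. Condition $(I)$ covers Gaussian, Student and generalised error innovations.

\begin{proposition}
Under $(P)$ and $(I)$, and for $p\ne\PP(\epsilon_0\le0)$, the stationary solution of \eqref{eq:ap} satisfies $(G)$, $(C)$, $(S)$ and $\kappa>0$. If $\kappa>2r$, it also satisfies $(M)$ and $\Gamma_{22}>0$.
\end{proposition}

\begin{proof}
\emph{Condition $(G)$ -} Put $v_t=\sigma_t^{2\delta}\ge\omega$. Since $x\mapsto x^s$ is subadditive, iterating \eqref{eq:ap} under $(P)$ gives a stationary solution with $\E v_0^s<\infty$. Hence $\kappa>0$. If $v'$ is a second solution that uses the same $\epsilon_{t-1},\dots,\epsilon_{t-\nu}$, then
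\[
\E|v_t-v_t'|^s\le\sum_j\E[c_j(\epsilon_0)^s]\;\E|v_{t-j}-v'_{t-j}|^s .
\]
So $\E|v_0-v_0^{(m)}|^s\le C\rho^m$. As $|\sigma_0-\sigma_0'|\le C|v_0-v_0'|(1+v_0+v_0')^{1/(2\delta)}$, H\"older's inequality gives the same decay for a small moment of $X_0-X_0^{(m)}$, and $(G)$ follows.

\emph{Conditions $(C)$ and $(M)$ -} We have $q\neq0$, and we choose $J$ not containing $0$. With $\psi_\pm(u)=u+\log f_\epsilon(\pm e^u)$, the density of $X_0$ is
\[
\E\big[\sigma_0^{-1}f_\epsilon(x/\sigma_0)\big]=|x|^{-1}\,\E\exp\psi_{\sgn x}(\log|x|-\log\sigma_0).
\]
It is bounded, and positive for $x\ne0$. By $(I)$, $e^{\psi_\pm}$ and its first two derivatives are bounded on every half-line $(-\infty,u]$. Since $\sigma_0$ is bounded below, the density is of class $C^2$ away from $0$.

\emph{Condition $(S)$ -} Condition $(P)$ implies $\sum_j\beta_j<1$. Therefore $v_t$ is the value at $(X_1,\dots,X_n)$ of a function $\sigma_t(y)^{2\delta}=A_t+\sum_{i=1}^{t-1}b_{t-i}^{\sgn y_i}|y_i|^{2\delta}$, where $A_t\ge\omega$ is $\F_0$-measurable and $0\le b_j^\pm\le C\rho^j$. We obtain
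\[
\log\pi_n(y)=\sum_{t=1}^n\Big(\psi_{\sgn y_t}\big(\log|y_t|-\log\sigma_t(y)\big)-\log|y_t|\Big).
\]
On $\mathcal B_n$ the ratios $y_t/X_t$, hence also $\sigma_t(y)/\sigma_t$, lie between two positive constants. Thus $|y_t|/\sigma_t(y)\le C|\epsilon_t|$. The first two derivatives of $\log\sigma_t(y)$ in a coordinate $y_i\in J$, $i<t$, are $O(\rho^{t-i})$. It follows that $\Theta_n\le C\max_{t\le n}(1+|\epsilon_t|^a)\prec1$.

\emph{Positivity of $\Gamma_{22}$ -} By Lemma~\ref{lem:dep}(a) below, the martingale approximation applies and gives $\Gamma_{22}=\E D_0^2$, where $D_0=\sum_{j\ge0}(\E[g(X_j)|\F_0]-\E[g(X_j)|\F_{-1}])$. For $j\ge1$ the term $\E[g(X_j)|\F_0]=\E|\epsilon_0|^r\,\E[\sigma_j^r|\F_0]-m_r$ is non-decreasing in $\epsilon_0$ on $(0,\infty)$. The term $g(\sigma_0\epsilon_0)$ is strictly increasing for large $\epsilon_0$. So $D_0$ is not almost surely zero.
\end{proof}

Table~\ref{tab} compares the optimal exponent with the one obtained from the Bahadur representation and \cite{KW}. For the Gaussian GARCH(1,1) process, $\kappa$ is the positive root of $\E(\alpha_1\epsilon_0^2+\beta_1)^{\kappa/2}=1$, see \cite{MS}. For instance, $\alpha_1=0.05$ and $\beta_1=0.9$ give $\E(\alpha_1\epsilon_0^2+\beta_1)^4<0.85$, hence $\kappa>8$. The sample quantile and the mean absolute deviation then converge jointly at the rate $n^{-3/8}$, up to logarithms.

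\begin{table}[ht]
\centering
\caption{\label{tab}\sf\small Exponent of $n$ in the coupling error.}
\smallskip
\begin{tabular}{l|cc}
\hline
 & by the Bahadur representation & optimal\\ \hline\hline
quantile alone, $\kappa>0$ & $1/4$ & $1/8$\\
pair, $\kappa\ge8r$ & $1/4$ & $1/8$\\
pair, $4r<\kappa<8r$ & $1/4$ & $r/\kappa$\\
pair, $2r<\kappa\le4r$ & $r/\kappa$ & $r/\kappa$\\ \hline
\end{tabular}
\end{table}

\section{Proofs}\label{sec:proofs}

We begin with four lemmas, then prove the Gaussian coupling (Proposition~\ref{prop:gauss}), Theorem~\ref{thm:transfer} and the lower bound (Proposition~\ref{prop:lower}). Conditions $(G)$, $(C)$ and $(S)$ are assumed throughout, and $(M)$ is assumed whenever the second coordinate is involved.

By $(G)$ and Markov's inequality, for $m=\lceil\log^2n\rceil$ and every $D$,
\begin{equation}\label{eq:mdep}
\PP\Big(\max_{t\le n}|X_t-X_t^{(m)}|>1/n\Big)=O(n^{-D}).
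\end{equation}
Along each residue class modulo $m+1$, the $X_t^{(m)}$ are iid with distribution function $F$.

\begin{lemma}\label{lem:count}
For $k\le n$, with the supremum taken over $A=(x,x']$, $x\in J\cup\{-\infty\}$, $x'\in J$,
\[
\sup_A\ \frac{\big|\sum_{t\le k}\1_{(X_t\in A)}-k\,\PP(X_0\in A)\big|}{1+\sqrt{k\,\PP(X_0\in A)}}\prec1 .
\]
\end{lemma}

\begin{proof}
For the variables $X_t^{(m)}$ and a fixed $A$, this is Bernstein's inequality applied in each residue class. We take a union bound over the intervals whose finite endpoints lie on a grid of mesh $1/n$ near $J$. Moving an endpoint by $O(1/n)$ changes $k\,\PP(X_0\in A)$ by $O(1)$. The claim now follows from \eqref{eq:mdep} and monotonicity in $A$.
\end{proof}

\begin{lemma}\label{lem:dep}
(a) The norm $\|h(X_0)-h(X_0^{(m)})\|_\tau$ decays geometrically in $m$ for $h=\1_{(\cdot\le q)}$ and all $1\le\tau<\infty$, and for $h\in\{\mathrm{id},g,g_1\}$ and $1\le\tau<\kappa/r$. In particular, the auto- and cross-covariances of these functions of $X_t$ decay geometrically.

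(b) We have $\Gamma_{11}>0$. If $\Gamma_{22}>0$, then $\Gamma$ is positive definite.
\end{lemma}

\begin{proof}
(a) Outside an event of geometrically small probability, $|X_0-X_0^{(m)}|\le\rho^{m/2}$, $|X_0|\le\rho^{-m/(4r)}$, and $X_0$ is at distance more than $\rho^{m/2}$ from the jump of $h$, if $h$ has one. The difference is then $O(\rho^{m/4})$. On the exceptional event we use H\"older's inequality.

(b) Suppose that $z^T\Gamma z=0$ with $z^{(1)}\ne0$. By (a), $z^TS_n$ is bounded in $L_2$. Let $A=(q-n^{-3/4},q+n^{-3/4}]$. Condition on $\F_0$, on the set of $t\le n$ with $X_t\in A$, and on the other observations. By Lemma~\ref{lem:count}, this set has $N\sim2fn^{1/4}$ elements, in probability. When these $N$ observations range over $A$, $\log\pi_n$ and $M_n$ vary by $O((1+\Theta_n)Nn^{-3/4})=o_P(1)$. So, with probability tending to one, their conditional law is at most twice the uniform law on $A^N$. Under the uniform law, $-fV_n$ is a binomial$(N,1/2)$ variable plus a constant. Hence $|z^TS_n|\to\infty$ in probability, a contradiction.
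\end{proof}

The next lemma refines the two representations used in \cite{BK19}. We introduce the local empirical process and the linearised error
\[
R_k(x)=k\big(F_k(q+x)-F_k(q)-F(q+x)+p\big),\qquad x_k=V_k/k .
\]

\begin{lemma}\label{lem:rep}
(a) For fixed $\iota>0$ and $n^\iota\le k\le n$, we have $x_k\prec k^{-1/2}$ and
\[
k(q_k-q)=V_k-R_k(x_k)/f+O_\prec(k^{1/8}).
\]
(b) We have $\max_{k\le n}|k(\hat m_k-m_r)-M_k|=O_P(\log^Cn)$.
\end{lemma}

\begin{proof}
(a) Lemma~\ref{lem:count} and $f>0$ give $x_k\prec k^{-1/2}$ and $q_k-q\prec k^{-1/2}$. By $(S)$ there are no ties, so $kF_k(q_k)=kp+O(1)$. A Taylor expansion of $F$ then yields
\[
k(q_k-q)=V_k-R_k(q_k-q)/f+O_\prec(1).
\]
By Lemma~\ref{lem:count}, $R_k(q_k-q)\prec k^{1/4}$, whence $q_k-q-x_k\prec k^{-3/4}$. The same lemma now gives $R_k(q_k-q)-R_k(x_k)\prec k^{1/8}$.

(b) With $Y_t=X_t-\mu$ and $z=\bar X_k-\mu$, the difference equals
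\[
\sum_{t\le k}\big(|Y_t-z|^r-|Y_t|^r+z\,g_1(X_t)\big)-z\sum_{t\le k}(g_1(X_t)-\chi).
\]
For the partial sums $\Sigma_k$ of a centred stationary sequence with summable covariances, the Rademacher--Menshov inequality on dyadic ranges gives $\E\max_{k\le n}\Sigma_k^2/k=O(\log^3n)$. Put $a=\log^2n$. With probability tending to one we thus have, for all $k\le n$, that $|z|\le a/\sqrt k$ and that the last term is at most $a^2$ in modulus.

The $t$-th summand of the first sum is bounded by $2|z|\1_{(|Y_t|\le|z|)}$ if $r=1$, and by $Cz^2(|Y_t|^{r-2}+|z|^{r-2})$ if $r\ge2$. Replacing $|z|$ by $a/\sqrt t$ gives bounds that do not depend on $k$. By $(M)$ their expectations are at most $Ca^{r+1}/t$, and we sum over $t\le n$.
\end{proof}

We collect the known approximations that we use. A Kiefer process $K(y,t)$, $y\in[0,1]$, $t\ge0$, is a centred Gaussian process with covariance $(t\wedge t')(y\wedge y'-yy')$.

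\begin{lemma}\label{lem:known}
(a) \textup{(\cite{KMT})} The centred partial sums of bounded iid real variables can be coupled with a Brownian motion of the same variance so that the maximal error up to time $n$ is $\prec1$. An iid uniform sequence $(U_i)$ can be coupled with a Kiefer process so that
\[
\max_{N\le n}\ \sup_y\Big|\sum_{i\le N}(\1_{(U_i\le y)}-y)-K(y,N)\Big|\prec1 .
\]
(b) \textup{(\cite[Corollary 2.1]{BLW} for $d=1$; \cite[Theorem 2.2(i)]{KW}, in the stationary form displayed there as (3.4), for general $d$)} Let $u_t=\tilde H(\epsilon_t,\epsilon_{t-1},\dots)\in\R^d$ be centred and in $L_\tau$, $\tau>2$. Suppose that $\|u_0-u_0^{(m)}\|_\tau$ decays geometrically and that $\Gamma=\sum_t\Cov(u_0,u_t)$ is positive definite. Then there are couplings with $\max_{k\le n}|\sum_{t\le k}u_t-W_\Gamma(k)|=o_P(n^{1/\tau})$.
\end{lemma}

We come to the main construction. From now on $w=n^{-1/4}$. Consider a random function that consists of independent standard Brownian bridges on $[-w,0]$ and $[0,w]$ and vanishes elsewhere. Let $\Xi_k$ be the sum of the first $k$ of a sequence of independent copies of this function. Then
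\begin{equation}\label{eq:Xivar}
\Var\big(\Xi_k(x)-\Xi_k(x')\big)\le k|x-x'|,\qquad x,x'\in\R .
\end{equation}
Let $\mathbf e$ be the first unit vector of $\R^d$.

\begin{proposition}\label{prop:gauss}
Fix $c\in\R$ and a positive definite $d\times d$ matrix $\Gamma$. Let $B=(B_k)_{k\le n}$ be a random walk with $\mathcal N(0,\Gamma)$ steps, independent of $\Xi$. On an enlarged probability space there is $B^*$, with the same law as $B$, such that
\[
\max_{k\le n}\big|B_k+c\,\Xi_k(B_k^{(1)}/k)\,\mathbf e-B_k^*\big|\prec n^{1/8}.
\]
\end{proposition}

\begin{proof}
The proof has four steps.

\step{Step 1: Expansion in space and averaging in time.}
The L\'evy--Ciesielski expansion reads $\Xi_k(x)=\sum_I\varphi_I(x)\sum_{s\le k}\xi_{I,s}$. Here $I$ runs over the dyadic subintervals of $[-w,0]$ and $[0,w]$, the $\xi_{I,s}$ are iid standard normal, and $\varphi_I$ is the tent function on $I$ with slopes $\pm|I|^{-1/2}$.

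We discard the intervals with $|I|<n^{-3/4}$. For each of the others we replace $\varphi_I$ by a smooth function within $n^{-2}$ of it, keeping the name and the properties
\[
\operatorname{supp}\varphi_I\subset I,\qquad 0\le\varphi_I\le|I|^{1/2}/2,\qquad|\varphi_I'|\le|I|^{-1/2}.
\]
Given $B$, these changes alter $\Xi_k(B_k^{(1)}/k)$ by a centred Gaussian variable with variance $O(n^{1/4})$, which is $\prec n^{1/8}$. There remain $O(\log n)$ lengths $\ell\in[n^{-3/4},n^{-1/4}]$. For each of them,
\begin{equation}\label{eq:tent}
\sum_{|I|=\ell}\big(\varphi_I(y)-\varphi_I(y')\big)^2\le2\min\Big(\frac\ell4,\frac{(y-y')^2}\ell\Big)\le|y-y'|,
\end{equation}
since at most two terms are non-zero.

For a path $Z\in(\R^d)^n$ put $Z_0=0$ and $y_k=y_k(Z)=Z_k^{(1)}/k$. For $|I|=\ell$ define
\[
h_k=\big\lceil n^{1/4}\ell k/2\big\rceil,\qquad \Phi_{I,1}=0,\qquad\Phi_{I,k}(Z)=\frac1{h_k}\sum_{i=k-h_k}^{k-1}\varphi_I(y_i)\quad(k\ge2).
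\]
As $n^{1/4}\ell\le1$, we have $h_{k+1}-h_k\in\{0,1\}$, and $k-h_k\ge k/3$ for $k\ge2$. The function $\Phi_{I,k}$ depends only on $Z_1,\dots,Z_{k-1}$ and vanishes at $Z=0$. By \eqref{eq:tent} and Jensen's inequality,
\begin{equation}\label{eq:Phi}
\sum_{|I|=\ell}\Phi_{I,k}\le\sqrt\ell,\qquad k\sum_{|I|=\ell}\big(\Phi_{I,k}(Z)-\Phi_{I,k}(Z')\big)^2\le3\max_{i\le n}|Z_i-Z_i'| .
\end{equation}
Now let $Z$ have the law $\mathsf N$ of $B$. For $i\le k$ the difference $y_i-y_k$ is Gaussian with variance $\Gamma_{11}(1/i-1/k)$. Hence, for $k\ge2$,
\begin{equation}\label{eq:osc}
d_k:=\max_{k-h_k\le i\le k}|y_i-y_k|\prec\sqrt{h_k}/k .
\end{equation}
Either $h_k=1$ or $h_k\le n^{1/4}\ell k$. So \eqref{eq:tent} gives
\begin{equation}\label{eq:avg}
k\sum_{|I|=\ell}\big(\Phi_{I,k}-\varphi_I(y_k)\big)^2\le k\min\Big(d_k,\frac{2d_k^2}\ell\Big)\prec\min\Big(\sqrt{h_k},\frac{h_k}{k\ell}\Big)\le n^{1/4}.
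\end{equation}
For $k=1$ the left side is at most $\ell$.

\step{Step 2: A diffusion that preserves $\mathsf N$.}
For each $I$ and $s\le n$, let $v_{I,s}$ be the vector field on $(\R^d)^n$ whose $k$-th component is $c\,\1_{(s\le k)}\Phi_{I,k}\,\mathbf e$. This component does not depend on $Z_k$, so the field has zero divergence. For such a field $v$ (with $v_0=0$) and smooth $u$ with compact support, integration by parts gives
\begin{equation}\label{eq:ibp}
\int v\cdot\nabla u\,d\mathsf N=\int u\,\delta(v)\,d\mathsf N,\qquad\delta(v):=\sum_{i=1}^n(v_i-v_{i-1})^T\,\Gamma^{-1}(Z_i-Z_{i-1}).
\end{equation}
Enlarge the space so that $\xi_{I,s}=\xi_{I,s}(1)$ for independent standard Brownian motions $\xi_{I,s}(\theta)$, independent of $B$. With $Dv$ the Jacobian matrix of $v$, consider the It\^o equation
\begin{equation}\label{eq:sde}
dZ(\theta)=\sum_{I,s}v_{I,s}(Z(\theta))\,d\xi_{I,s}(\theta)+\mathsf b(Z(\theta))\,d\theta,\qquad \mathsf b=\frac12\sum_{I,s}\big((Dv_{I,s})v_{I,s}-\delta(v_{I,s})v_{I,s}\big),
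\end{equation}
with $Z(0)=B$. The coefficients are smooth and grow at most linearly, so there is a unique global solution. Its generator is
\[
\mathcal Au=\frac12\sum_{I,s}\big(v_{I,s}\cdot\nabla-\delta(v_{I,s})\big)(v_{I,s}\cdot\nabla u).
\]
By \eqref{eq:ibp}, $\int\mathcal Au\,d\mathsf N=0$ for all smooth $u$ with compact support. By Echeverr\'ia's theorem \cite[Theorem 4.9.17]{EK}, this identity implies that the martingale problem for $\mathcal A$ has a stationary solution with marginal law $\mathsf N$. By uniqueness, $Z(\theta)$ has law $\mathsf N$ for every $\theta$. We set $B^*=Z(1)$.

\step{Step 3: The drift satisfies $\mathsf b_k\prec n^{1/8}$ under $\mathsf N$.}
We have $\mathsf b_1=0$. For $k\ge2$, summing over $s$ in \eqref{eq:sde} gives
\begin{equation}\label{eq:drift}
\mathsf b_k=\frac{c^2}2\sum_I\Big(\frac1{h_k}\sum_{i=k-h_k}^{k-1}\varphi_I'(y_i)\Phi_{I,i}-\Phi_{I,k}\,\mathcal J_{I,k}\Big)\mathbf e,\qquad\mathcal J_{I,k}=\delta\big(((k\wedge i)\Phi_{I,i}\,\mathbf e)_{i\le n}\big).
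\end{equation}
By \eqref{eq:Phi}, the first terms contribute $O(1)$ for each length $\ell$. Again by \eqref{eq:Phi}, it then suffices to prove that
\begin{equation}\label{eq:J}
\mathcal J_{I,k}\prec n^{1/8}\ell^{-1/2}\qquad\text{for }|I|=\ell .
\end{equation}
We fix $I$ and drop it from the notation. Since $\Phi_i$ is predictable, $\mathcal J_{I,k}$ is the final value of a martingale with conditionally Gaussian increments. Its bracket is at most
\[
C\sum_{i\le n}\Phi_i^2+C\sum_{2\le i<n}i^2(\Phi_{i+1}-\Phi_i)^2 .
\]
From $\varphi_I(y)\le|y|/\sqrt\ell$ and $y_i\prec i^{-1/2}$, the first sum is $\prec1/\ell$.

In the second sum, $\Phi_{i+1}$ and $\Phi_i$ are averages over indices in $[i-h_i,i]$, and the absolute differences of their weights add up to at most $2/h_i$. Therefore
\[
|\Phi_{i+1}-\Phi_i|\le\frac{2d_i}{h_i\sqrt\ell}\,\1_{(\dist(y_i,I)\le d_i)} .
\]
Given $D$, use \eqref{eq:osc} to choose a power $L$ of $\log n$ such that $d_i\le L\sqrt{h_i}/i$ for all $i$, outside an event of probability $n^{-D}$. Outside that event the second sum is at most $4L^2\mathcal O/\ell$, where
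\[
\mathcal O=\sum_{i=2}^n\frac1{h_i}\,\1_{(\dist(y_i,I)\le L\sqrt{h_i}/i)} .
\]
The $i$-th indicator confines $Z_i^{(1)}$ to a fixed interval of length $i\ell+2L\sqrt{h_i}$. Moreover $i\ell/h_i\le2n^{-1/4}$ and $h_i\ge n^{-1/2}i/2$. Hence, for every $j\ge0$, the conditional expectation given $Z_0,\dots,Z_j$ of the terms of $\mathcal O$ with $i\ge j$ is at most
\[
1+C\sum_{i=j+1}^n\frac1{\sqrt{i-j}}\Big(n^{-1/4}+\frac{Ln^{1/4}}{\sqrt i}\Big)\le CLn^{1/4}\log n=:\bar{\mathcal O}.
\]
Expanding $\mathcal O^l$ over ordered indices and conditioning successively (Khasminskii's argument), we get $\E\,\mathcal O^l\le l!\,\bar{\mathcal O}^l$ for all integers $l\ge1$. Thus $\E\exp(\mathcal O/(2\bar{\mathcal O}))\le2$. It follows that the bracket is $\prec n^{1/4}/\ell$, which proves \eqref{eq:J}.

\step{Step 4: Freezing the coefficients.}
By Step 3 and stationarity, $\int_0^1|\mathsf b_k(Z(\theta))|\,d\theta\prec n^{1/8}$. The martingale part of $Z_k^{(1)}$ has bracket $c^2k\int\sum_I\Phi_{I,k}(Z(\theta))^2d\theta$, which is $\prec n^{1/2}$ by \eqref{eq:Phi} with $Z'=0$. So we have the preliminary bound
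\begin{equation}\label{eq:apriori}
\max_{k\le n}|Z_k(\theta)-B_k|\prec n^{1/4},\qquad\theta\in[0,1].
\end{equation}
Up to the drift and the changes made in Step 1, $B_k^*-B_k-c\,\Xi_k(B_k^{(1)}/k)\,\mathbf e$ equals
\[
c\,\mathbf e\sum_I\sum_{s\le k}\int_0^1\big(\Phi_{I,k}(Z(\theta))-\varphi_I(y_k(B))\big)\,d\xi_{I,s}(\theta).
\]
We add and subtract $\Phi_{I,k}(B)$ in the integrand. By \eqref{eq:Phi} with \eqref{eq:apriori}, and by \eqref{eq:avg}, the bracket of this martingale is $\prec n^{1/4}$. Hence it is $\prec n^{1/8}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:transfer}]
We reduce the statement to Proposition~\ref{prop:gauss}. For the first coordinate alone, omit all that concerns $M_k$.

\step{Step 1: Hiding the positions of the observations near $q$.}
Let $I^+=(q,q+w]$ and $I^-=(q-w,q]$. Let $\G$ be generated by $\F_0$, by the two sets $\{t\le n:X_t\in I^\pm\}$, and by the other observations up to time $n$. Then $V_k$ and $\Theta_n$ are $\G$-measurable. So is the sum $\tilde M_k$ obtained from $M_k$ when $g$ is replaced on $I^\pm$ by the constant $\bar g^\pm=\E[g(X_0)\mid X_0\in I^\pm]$. As $g$ is Lipschitz on $J$, integration by parts and Lemma~\ref{lem:count} give
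\begin{equation}\label{eq:Mtilde}
M_k-\tilde M_k=\sum_\pm k\int_{I^\pm}(g-\bar g^\pm)\,d(F_k-F)\prec w\sqrt{nw}=n^{1/8}.
\end{equation}

Let $t_1<t_2<\dots$ be the times up to $n$ at which $X_t\in I^+\cup I^-$, and put $P_j=|X_{t_j}-q|/w$. Let $G_j$ be the conditional distribution function of $P_j$ given $\G$ and $P_1,\dots,P_{j-1}$. Given $\G$, the variables $U_j=G_j(P_j)$ are iid uniform (Rosenblatt's transformation \cite{Ro}). We sort them according to the side of $q$ on which $X_{t_j}$ lies, and continue both lists with fresh uniform variables. This gives two independent iid uniform sequences $U^+$ and $U^-$, which are independent of $\G$.

The density $G_j'$ is proportional to the integral of $\pi_n$ over the later positions. By $(S)$, $|G_j''|\le w\Theta_nG_j'$ and $|G_j'''|\le w^2(\Theta_n+\Theta_n^2)G_j'$. We may work on the $\G$-measurable event $\{w\Theta_n\le1\}$. There $e^{-w\Theta_n}\le G_j'\le e^{w\Theta_n}$, and so
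\begin{equation}\label{eq:G}
|G_j(y)-y|\le2w\Theta_n\,y,\qquad|G_j'''(y)|\le3w^2(\Theta_n+\Theta_n^2),\qquad y\in[0,1].
\end{equation}

\step{Step 2: Reduction of $R_k$ to a uniform empirical process.}
Fix $k\in[n^\iota,n]$. We treat the case $0\le x_k\le w$; the case $-w\le x_k\le0$ is symmetric, with $-R_k(-\,\cdot)$ in place of $R_k$. Put $\bar y=x_k/w$. This variable is $\G$-measurable, with $\bar y\le1$ and $\bar y\prec k^{-1/2}/w$.

Let $\mathcal T$ be the set of $j$ with $t_j\le k$ and $X_{t_j}\in I^+$, and let $N=|\mathcal T|$. By Lemma~\ref{lem:count},
\begin{equation}\label{eq:N}
N-kfw\prec1+\sqrt{kw}+kw^2,\qquad N\prec1+kw .
\end{equation}
For $y\in[0,1]$ we have $R_k(wy)=E(y)+A(y)+\Psi(y)$, where
\begin{align*}
E(y)&=\sum_{j\in\mathcal T}\big(\1_{(U_j\le y)}-y\big),\qquad \Psi(y)=\sum_{j\in\mathcal T}G_j(y)-k\big(F(q+wy)-p\big),\\
A(y)&=\sum_{j\in\mathcal T}\big(\1_{(U_j\le G_j(y))}-\1_{(U_j\le y)}-G_j(y)+y\big).
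\end{align*}
For $\G$-measurable $y$, $A(y)$ is a sum of bounded martingale differences. By \eqref{eq:G} its bracket is at most $2w\Theta_nyN$. At $y=\bar y$ this is $\prec1+\sqrt k\,w$, so $A(\bar y)\prec n^{1/8}$.

We bound $\Psi$ by interpolation. At $y=1/2$ and $y=1$, each of $R_k(wy)$, $E(y)$ and $A(y)$ is $\prec1+\sqrt{kw}$, and therefore so is $\Psi(y)$. Also $\Psi(0)=0$. By \eqref{eq:G} and $(C)$,
\[
\sup|\Psi'''|\prec Nw^2+kw^3\prec1+\sqrt{kw},
\]
because $kw^5\le1$. Comparing $\Psi$ with its quadratic interpolant at $0$, $1/2$ and $1$, we get $\sup|\Psi'|\prec1+\sqrt{kw}$. Hence $\Psi(\bar y)\prec1+\bar y\sqrt{kw}\prec w^{-1/2}=n^{1/8}$. We have shown that
\begin{equation}\label{eq:RE}
R_k(x_k)=E(\bar y)+O_\prec(n^{1/8}).
\end{equation}

\step{Step 3: The Gaussian field.}
By Lemma~\ref{lem:known}(a), construct Kiefer processes $K^\pm$ from $U^\pm$ and fresh randomness. They are independent of each other and of $\G$, and $E(\bar y)=K^+(\bar y,N)+O_\prec(1)$. Given $\G$, the difference $K^+(\bar y,N)-K^+(\bar y,kfw)$ is centred Gaussian. By \eqref{eq:N} its variance is at most
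\[
\bar y\,|N-kfw|\prec1+w^{-1/2}+\sqrt k\,w\le3n^{1/4}.
\]
Define $\Xi_k(\pm x)=\pm f^{-1/2}K^\pm(x/w,kfw)$ for $0\le x\le w$, and $\Xi_k(x)=0$ for $|x|>w$. This field has the law required in Proposition~\ref{prop:gauss}. On $\{|x_k|\le w\}$, \eqref{eq:RE} becomes
\[
R_k(x_k)=\sqrt f\,\Xi_k(x_k)+O_\prec(n^{1/8}).
\]
The same holds on $\{|x_k|>w\}$, since there $R_k(x_k)\prec1+\sqrt{k|x_k|}\le1+\sqrt{kx_k^2/w}\prec n^{1/8}$. With Lemma~\ref{lem:rep}(a) we obtain
\begin{equation}\label{eq:rep}
k(q_k-q)=V_k-f^{-1/2}\,\Xi_k(V_k/k)+O_\prec(n^{1/8}),\qquad n^\iota\le k\le n .
\end{equation}

\step{Step 4: Conclusion.}
Let $\tilde S_k=(V_k,\tilde M_k)^T$. The given coupling defines a conditional law of $(W_\Gamma(k))_{k\le n}$ given $(\tilde S_k)_{k\le n}$. Draw $B$ from this law, using fresh randomness. Since $\tilde S$ is $\G$-measurable, $\Xi$ is independent of $(\G,B)$. By \eqref{eq:Mtilde}, the variable $\tilde\Delta=\max_k|\tilde S_k-B_k|$ exceeds $x+n^{1/8}\log^Cn$ with probability at most $\eta+n^{-D-1}$.

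By \eqref{eq:Xivar}, $\Xi_k(V_k/k)-\Xi_k(B_k^{(1)}/k)\prec\tilde\Delta^{1/2}$, and $\tilde\Delta^{1/2}\log^Cn\le\tilde\Delta+\log^{2C}n$. So \eqref{eq:Mtilde} and \eqref{eq:rep} give
\[
\max_{n^\iota\le k\le n}\big|S_k^*-B_k+f^{-1/2}\,\Xi_k(B_k^{(1)}/k)\,\mathbf e\big|\le2\tilde\Delta+O_\prec(n^{1/8}).
\]
By Lemma~\ref{lem:dep}(b), Proposition~\ref{prop:gauss} applies with $c=-f^{-1/2}$. We complete $B^*$ to a Brownian motion by inserting independent bridges, and this is the required coupling.
\end{proof}

It remains to show that the exponent $1/8$ cannot be lowered.

\begin{proposition}\label{prop:lower}
Let $W$ be a real Brownian motion with a fixed positive variance, coupled with the sample in any way. If $b_n=o(n^{1/8}\sqrt{\log n})$, then $\PP(\max_{k\le n}|k(q_k-q)-W(k)|\le b_n)\to0$.
\end{proposition}

\begin{proof}
We show that closeness to $W$ forces a property of the sample, and then that the sample is unlikely to have this property.

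\step{Step 1: Consequence of the regularity of local time.}
For $s\in[1,2]$ put
\[
\beta(s)=sW(n/s)/\sqrt n,\qquad Q(s)=\sqrt n\,(q_{\lceil n/s\rceil}-q).
\]
By time inversion, $\beta$ is a Brownian motion whose law does not depend on $n$. Let $\mathcal L$ be its occupation density over $[1,2]$. For $K\ge2$, let $\Omega_K$ be the event that $\sup|\beta|\le K$, $\mathcal L\le K$, and
\[
|\mathcal L(x)-\mathcal L(x')|\le K\sqrt{a\log(1/a)}\quad\text{whenever }|x-x'|\le a\le1/3 .
\]
By McKean's modulus of continuity for Brownian local time \cite{McK}, $\PP(\Omega_K)\to1$ as $K\to\infty$. Fix $K$, choose $\lambda>0$ so small that
\begin{equation}\label{eq:lambda}
24K^2\lambda^{3/2}<\sqrt{\lambda/(128f)},
\end{equation}
and set $a=\lambda n^{-1/4}$.

The \emph{cells} are the intervals $(ja,(j+1)a]$, $j\in\mathbb Z$, that meet $[-K-1,K+1]$. For large $n$ there are at most $4K/a$ of them. Let $\nu$ be the occupation measure of $Q$ over $[1,2]$, and call a cell $A$ \emph{heavy} if $\nu(A)\ge a/(8K)$. For a heavy cell, let $c_A$ be its midpoint and let $x_A$ be the smallest $x$ with $\nu(A\cap(-\infty,x])\ge\nu(A)/2$. Consider the event
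\[
\mathcal E_n:\quad\text{at least $\tfrac1{4Ka}$ cells are heavy, and all heavy cells have }|x_A-c_A|\le24K^2\lambda^{3/2}n^{-3/8}\sqrt{\log n}.
\]
It depends on the sample only.

Suppose that $\Omega_K$ and the event of the proposition both occur. Outside an event of probability $o(1)$, $\beta$ oscillates by at most $n^{-2/5}$ over intervals of length $4/n$, and then
\[
\sup|Q-\beta|\le e_n:=2b_n/\sqrt n+n^{-2/5}=o\big(n^{-3/8}\sqrt{\log n}\big).
\]
So the distribution functions of $\nu$ and of $\mathcal L(x)\,dx$ differ by at most $Ke_n$. For large $n$ the cells carry all the mass of $\nu$, each has mass at most $2Ka$, and those that are not heavy have total mass at most $1/2$. Hence at least $1/(4Ka)$ cells are heavy. For a heavy cell $A$ and $x\in A$,
\[
\big|\nu(A\cap(-\infty,x])-\mathcal L(c_A)(x-c_A+a/2)\big|\le\vartheta:=2Ke_n+Ka\sqrt{a\log(1/a)} .
\]
Taking for $x$ the right endpoint and using $\vartheta=o(a)$, we find $\mathcal L(c_A)\ge1/(16K)$. Moreover, $\nu(A\cap(-\infty,x])-\nu(A)/2$ differs from $\mathcal L(c_A)(x-c_A)$ by at most $3\vartheta/2$. Thus $|x_A-c_A|\le24K\vartheta$. For large $n$ we have $\vartheta\le K\lambda^{3/2}n^{-3/8}\sqrt{\log n}$, and so $\mathcal E_n$ occurs.

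The probability in the proposition is therefore at most $\PP(\Omega_K^c)+\PP(\mathcal E_n)+o(1)$. It suffices to show that $\PP(\mathcal E_n)\to0$ for each $K$.

\step{Step 2: Conditioning on the ranks.}
We say that $X_t$ lies in the cell $A$ if $\sqrt n(X_t-q)\in A$. Let $\mathcal H$ be generated by $\F_0$, the ranks of $X_1,\dots,X_n$, the cell of each observation that lies in one, and the values of the other observations.

The ranks determine which observation is the sample quantile at each time. Hence the masses $\nu(A)$ and the set of heavy cells are $\mathcal H$-measurable. Furthermore, $x_A$ is the $j_A$-th smallest of the $N_A$ rescaled observations in $A$, where $j_A$ and $N_A$ are $\mathcal H$-measurable.

By Lemma~\ref{lem:count}, with probability tending to one, $N_A\le\bar N:=2f\lambda n^{1/4}$ for all cells. The cells then contain $O(\sqrt n)$ observations in total, each confined to an interval of length $\lambda n^{-3/4}$. As they range over these intervals, $\log\pi_n$ varies by $O(\Theta_nn^{-1/4})$. So, on an $\mathcal H$-measurable event of probability tending to one, the conditional law of the positions is at most twice the law under which the cells carry independent vectors of uniform order statistics.

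\step{Step 3: Anti-concentration of order statistics.}
Let $U_{(j)}$ be the $j$-th smallest of $N$ independent uniform variables on $[0,1]$. For all $j$ and $0<u<1/2$,
\begin{equation}\label{eq:anti}
\PP\big(|U_{(j)}-1/2|\ge u\big)\ge\tfrac14(1-4u^2)^N .
\end{equation}
Indeed, by symmetry we may assume $j\le(N+1)/2$. A binomial$(N,1/2)$ variable is then at least $j$ with probability at least $1/2$. Its likelihood ratio with respect to the binomial$(N,1/2-u)$ law has second moment $(1-4u^2)^{-N}$ under the latter. Since $\PP(U_{(j)}\le1/2-u)$ is the probability that a binomial$(N,1/2-u)$ variable is at least $j$, the Cauchy--Schwarz inequality gives \eqref{eq:anti}.

Take $u^2=\log n/(64\bar N)$. For $N\le\bar N$ and large $n$, the right side of \eqref{eq:anti} is at least $\frac14e^{-8u^2\bar N}=\frac14n^{-1/8}$. By \eqref{eq:lambda}, $au=\sqrt{\lambda/(128f)}\,n^{-3/8}\sqrt{\log n}$ exceeds the bound in the definition of $\mathcal E_n$. Therefore
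\[
\PP(\mathcal E_n)\le2\big(1-\tfrac14n^{-1/8}\big)^{n^{1/4}/(4K\lambda)}+o(1)\longrightarrow0 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main} and Corollaries~\ref{cor:q} and~\ref{cor:iid}]
We first deal with small sample sizes. For $k<n^\iota$ we have $k|q_k-q|\le n^\iota\max_{t\le n^\iota}|X_t-q|$. Hence, for $0<s<\kappa$,
\begin{equation}\label{eq:small}
\PP\Big(\max_{k<n^\iota}k|q_k-q|>n^{1/8}\Big)\le Cn^{\iota-s(1/8-\iota)} .
\end{equation}
We choose $\iota<1/8$ so small that this tends to zero. Over the same range of $k$, the maximum of $|W_\Gamma(k)|$ is $\prec n^{1/16}$, and under $(M)$ that of $|M_k|$ is $O_P(n^\iota)$.

\emph{Part (i) -} By Lemmas~\ref{lem:dep} and~\ref{lem:known}(b), the hypothesis of Theorem~\ref{thm:transfer} holds with some $x=o(n^{1/\tau})$ and $\eta=o(1)$. Its conclusion, together with \eqref{eq:small} and Lemma~\ref{lem:rep}(b), gives (i).

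\emph{Part (ii) -} This is Proposition~\ref{prop:lower}, since $\Gamma_{11}>0$.

\emph{Part (iii) -} Suppose that $\Delta_n=O_P(n^a)$. By (ii), $a>0$. Taking increments in the second coordinate and using Lemma~\ref{lem:rep}(b), we get $\max_{t\le n}|g(X_t)|=O_P(n^a)$. Since $g(x)/|x|^r$ is bounded away from zero for large $|x|$, it follows that $\max_{t\le n}|X_t|=O_P(n^{a/r})$. By \eqref{eq:mdep}, the same bound holds for the maximum of $\lfloor n/(m+1)\rfloor$ independent copies of $|X_0|$. Thus $\PP(|X_0|>n^{a'})=o(n^{-1}\log^2n)$ for every $a'>a/r$, which implies $\kappa\ge r/a$.

\emph{Corollary~\ref{cor:q} -} Repeat the proofs of (i) and (ii) for the first coordinate alone. The summands of $V_k$ are bounded, so Lemma~\ref{lem:known}(b) applies with $d=1$ and $\tau=8$.

\emph{Corollary~\ref{cor:iid} -} By Lemma~\ref{lem:known}(a), Theorem~\ref{thm:transfer} applies to the first coordinate with $x=\log^Cn$, $\eta=1/n$ and $D=1$. Since $\kappa>3$, we can choose $s$ and $\iota$ so that \eqref{eq:small} is $O(n^{-3/8})$. The oscillations of the Brownian motion between consecutive integers are $\prec1$. After rescaling, this is the upper bound. If the lower bound failed, then $\varrho_n=o(n^{-3/8}\sqrt{\log n})$ along a subsequence. Strassen's theorem would give couplings with $\PP(\Delta_n^q>2\sqrt n\,\varrho_n)\le2\varrho_n$ along it, contrary to Proposition~\ref{prop:lower}.
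\end{proof}

\end{document}
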